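# Square-Root Regret Against Greedy: Minimax Rates for Submodular Maximization with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly plays a list of $k$ out of $n$ items and is rewarded by an unknown monotone submodular function. Tajdini, Jain and Jamieson (2024) showed that, with bandit feedback, regret against the robust greedy solution grows like $T^{2/3}$ until the horizon $T$ reaches $n^{\Omega(k)}$. We show that this barrier disappears when the learner also sees noisy values of the prefixes of its list, as in click models, and we determine the rate that replaces it. A recursive algorithm has regret $O(k^2n^{1-2^{-k}}\sqrt T)$ for all $n,k,T$, with no gap assumption and $O(nk)$ time per round. For $n\ge 9k^3$ and $T\ge n^{O(\log\log n)}$, we prove a lower bound for all algorithms that matches this up to logarithmic factors. At shorter horizons the minimax regret passes through the regimes $T^{2/3},T^{4/7},T^{8/15},\dots$, which we determine up to constants for every fixed $k$.

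## 1 INTRODUCTION

A search engine shows $k$ of $n$ documents, and a user reads from the top and clicks on the first relevant one. The click probability $f$ is a monotone submodular function of the set shown. The position of the click reveals more than whether the page succeeded. It reveals which prefixes of the page would have succeeded on their own. We call this kind of semi-bandit information *prefix feedback*.

If $f$ were known, one would run the greedy algorithm. Greedy guarantees a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978), but on a given instance it can do much better. A learner with no $(1-1/e)$-regret may therefore trail greedy by a constant in every round. For this reason Tajdini et al. (2024) studied regret against a noise-robust version of greedy itself. They asked whether regret $\sqrt{n^rT}$ is possible with $r=o(k)$, and showed that with bandit feedback it is not.

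There are two possible sources of this difficulty. First, greedy compares small sets, and playing a small set is expensive. Prefix feedback removes this obstacle. Second, greedy is path dependent. To test an item cheaply in position $i$, the learner must fill the later positions well, and the good completions of different candidates may be unrelated. Learning every completion is a bandit problem on a tree with about $n^k$ leaves, while learning none leads back to $T^{2/3}$. So the question remains:

> *With prefix feedback, can regret against greedy be $\mathrm{poly}(k)\sqrt{n^rT}$ for a bounded exponent $r$? If so, what are the best $r$ and the best dependence on $k$?*

The answers are $r=2-2^{1-k}$ and $k^2$. Our contributions are as follows.

- **An algorithm** whose regret is at most a universal constant times
$$\min\Big\{T,\ \ kn^{1/3}T^{2/3},\ \ k^{10/7}n^{4/7}T^{4/7},\ \ k^{5/3}n^{11/15}T^{8/15},\ \dots,\ \ k^2n^{1-2^{-k}}\sqrt T\Big\},$$
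where $k$ terms precede the last one (Theorem 3.1).
- **A lower bound for fixed $k$**, showing that each of these $k+1$ terms is the minimax rate on its own range of horizons (Theorem 2.1). The last term is optimal even in the click model (Theorem 2.3).
- **A lower bound for growing $k$**, showing that the factor $k^2$ is necessary up to logarithms when $n\ge9k^3$ (Theorem 2.2).

We next state the problem and review earlier work. Sections 2 and 3 give the results with proof sketches, and the appendices give complete proofs.

### 1.1 Problem Statement

Let $\mathcal F$ be the class of monotone submodular functions $f:2^{[n]}\to[0,1]$ with $f(\emptyset)=0$. In round $t$ the learner plays a list of $k$ distinct items. Let $S_t^{(i)}$ be the set of its first $i$ items. The learner earns $f(S_t^{(k)})$ and observes
$$Y_{t,i}=f(S_t^{(i)})+\eta_{t,i},\qquad i=1,\dots,k.$$
Given the past, the law of $Y_t$ depends only on the list, the law of $Y_{t,i}$ depends only on $S_t^{(i)}$, and $\eta_{t,i}$ is centered and 1-sub-Gaussian. The coordinates may be dependent. There are two main examples.

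- In the *Gaussian model*, the $\eta_{t,i}$ are independent standard normals.
- In the *click model*, a set $U_t$ of relevant items is drawn i.i.d. from an unknown distribution, and $Y_{t,i}=\mathbf 1\{U_t\cap S_t^{(i)}\ne\emptyset\}$.

The *gap* of adding $a$ to $S$ is $\Delta(S,a)=\max_{a'\notin S}f(S+a')-f(S+a)$. Define
$$B(f)=\min_{(a_1,\dots,a_k)}\Big[f(S^{(k)})+\sum_{i=1}^k\Delta(S^{(i-1)},a_i)\Big],\qquad R_{\rm gr}=T\,B(f)-\sum_{t=1}^Tf(S_t^{(k)}),\tag{1}$$
where $S^{(i)}=\{a_1,\dots,a_i\}$. This is the robust greedy regret of Tajdini et al. (2024), with their error vector minimized out.

The benchmark $B(f)$ is at most the value of exact greedy, and by their Lemma 1.1 it is at least $1-1/e$ times the optimum. For gross substitutes functions it equals the optimum (Oki and Sakaue, 2024, Theorem 3.1). We write $R^*=\inf_{\sf Alg}\sup_{f\in\mathcal F}\mathbb E[R_{\rm gr}]$ for the minimax regret in the Gaussian model.

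All our bounds use one function. For an integer $K\ge1$ and $\beta,x>0$, let
$$\Psi_K(\beta,x)=\min\Big\{\beta^{1-2^{-K}},\ \min_{1\le d\le K}\beta\,(x\beta^{-d})^{1/(2^d-1)}\Big\}.$$
The terms with $d=1,2,3$ are $x$, $(\beta x)^{1/3}$ and $\beta^{4/7}x^{1/7}$. Every term has the form $\beta^ux^v$ with $u,v\ge0$ and $u+v\le1$. Hence $\Psi_K$ is nondecreasing in both arguments, and
$$\Psi_K(c\beta,cx)\ge c\,\Psi_K(\beta,x)\qquad(0<c\le1).\tag{2}$$

| Feedback | Benchmark | Upper bound | Lower bound | Source |
|---|---|---|---|---|
| Prefix | $(1-1/e)\,$OPT | $k\sqrt{nT}$ | | Radlinski et al. (2008); Streeter and Golovin (2008) |
| Bandit | $B(f)$ | $\min_L\big(Ln^{1/3}T^{2/3}+\sqrt{\binom n{k-L}T}\big)$ | $\min_L\big(L^{1/3}n^{1/3}T^{2/3}+\sqrt{\binom n{k-L}T}\big)$ | Tajdini et al. (2024) |
| **Prefix** | $B(f)$ | $k^2n^{1-2^{-k}}\sqrt T$ | $k^2n^{1-2^{-k}}\sqrt T$ | **This paper** |

*Table 1: Gap-free bounds, up to logarithmic factors. Our lower bound is shown in the range of Corollary 3.2(b).*

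### 1.2 Related Work

**Bandit feedback.** The closest work is Tajdini et al. (2024). Their algorithm refines explore-then-commit greedy (Nie et al., 2022). To our knowledge it gives the best previous gap-free bound on $R_{\rm gr}$, even when prefix feedback is available. Our hard instances use their device of hiding a greedy path in a small perturbation of a concave function of $|S|$. Oki and Sakaue (2024) perform each greedy step with the bandit algorithm MOSS and obtain regret $O(kn^{1/3}T^{2/3})$ for gross substitutes. We use the same subroutine.

**Semi-bandit feedback.** The click model is the ranked bandit problem of Radlinski et al. (2008). Slivkins et al. (2013) proposed greedy as a stronger benchmark for it and proved convergence without a rate. Lin et al. (2015) obtained gap-dependent logarithmic bounds against greedy and quasi-greedy solutions. Square-root approximation regret is known for a known objective of independent random items (Agarwal et al., 2024; Hu and Ghuge, 2026). We assume neither gaps nor independence.

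**Adversarial.** Radlinski et al. (2008) and Streeter and Golovin (2008) run one no-regret learner in each position. Nikolaou and Terzi (2026) obtain $(1-1/e)$-regret $O(k\sqrt{nT\log(n/k)})$ from bandit feedback alone, paying for exploration with the slack between $1-(1-1/k)^k$ and $1-1/e$. Proposition 2.4 shows that such adversarial guarantees cannot extend to the greedy benchmark.

**Batched bandits.** The exponents $2/3,4/7,8/15,\dots$ also occur in batched bandits (Perchet et al., 2016; Gao et al., 2019), and our budgets resemble the minimax grids used there. Here the learner is fully adaptive, and the horizon determines which exponent applies.

## 2 LOWER BOUND

**Theorem 2.1.** *If $n\ge9k$ and $T\ge9k^6$, then*
$$R^*\ge\frac1{80}\sqrt T\ \Psi_k\Big(\frac nk,\frac{\sqrt T}{k^3}\Big).$$

For fixed $k$ and large $T$ this is of order $n^{1-2^{-k}}\sqrt T$. So the usual $\sqrt{nT}$ rate is already impossible for $k=2$.

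**Proof Sketch.** Take $k=2$. One hidden first item is better than the others by $\delta_1$. Each first item has its own hidden second item, which is better by $\delta_2\gg\delta_1$. The learner has three options.

1. It can give up on the first item, at cost $T\delta_1$.
2. It can test each first item $\delta_1^{-2}$ times without finding the corresponding second item, at cost $n\delta_2/\delta_1^2$.
3. It can find the second item under most first items, at cost $n\cdot n/\delta_2$.

With $\delta_1=n^{3/4}/\sqrt T$ and $\delta_2=n^{5/4}/\sqrt T$, each option costs $n^{3/4}\sqrt T$. Appendix A.1 gives the proof with up to $k$ scales. $\square$

That construction gives each position its own $n/k$ items. The next theorem requires many positions that each offer nearly $n$ choices.

**Theorem 2.2.** *There is a universal constant $c>0$ such that, if $n\ge9k^3$ and $T\ge9k^6$, then*
$$R^*\ge\frac{c}{(\log T\,\log\log n)^3}\ k\sqrt T\ \Psi_k\Big(nk,\frac{\sqrt T}{k^3}\Big).$$

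**Proof Sketch.** Each scale now occupies a block containing $\tilde\Omega(k)$ consecutive searches over shared pools of items. Sharing creates a difficulty specific to set functions. The learner could put many candidates into one good set and test them all by reordering it, without learning new completions.

To prevent this, we follow each search by a *lock*. A further candidate can be added cheaply only after the lock's hidden key is found, and finding it takes as many rounds as testing one candidate. Every search and lock has logarithmic length, so with probability at least $1/2$ none is solved by luck. A deterministic count then shows that solving one block forces the learner to face $\tilde\Omega(nk)$ independent copies of the next. The proof is in Appendix A.2. $\square$

**Theorem 2.3.** *If $n\ge9k$ and $T\ge(3n)^{4k}$, then for every algorithm there is a click model with*
$$\mathbb E[R_{\rm gr}]\ge2^{-k/2-5}\Big(\frac n{10k}\Big)^{1-2^{-k}}\sqrt T .$$

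In all three constructions $B(f)$ equals the optimum, so the regret is also ordinary regret. The last result of this section shows why we restrict attention to stochastic rewards.

**Proposition 2.4.** *Let $n>k$, and let $T\le\binom nk$ be even. For every learner with noiseless prefix feedback, there are $f_1,\dots,f_T\in\mathcal F$ with average $\bar f$ such that*
$$T\,B(\bar f)-\mathbb E\sum_tf_t(S_t^{(k)})\ge \frac{T}{48k^2}.$$

## 3 RECURSIVE UPPER BOUND

The algorithm has a depth $D\le k$ and budgets $m_0=T,m_1,\dots,m_D$. A copy of $\mathrm{Nest}(S,d)$ proposes lists that begin with the partial list $S$, and it serves at most $m_d$ rounds. The learner runs $\mathrm{Nest}(\emptyset,0)$.

> **Algorithm 1: $\mathrm{Nest}(S,d)$**
>
> 1. If $d<D$, repeat the following phase until $|S|=k$.
>    - **Explore.** Run a fresh MOSS on the arms $[n]\setminus S$ for $nm_{d+1}$ rounds. Whenever it selects $a$:
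>      - start a new copy of $\mathrm{Nest}(S+a,d+1)$ if none exists or the current one has served $m_{d+1}$ rounds;
>      - propose the list that this copy proposes, and pass the feedback to it;
>      - give MOSS the observed value of the prefix $S+a$.
>    - **Commit.** Append to $S$ the arm selected in a uniformly random round of the phase.
> 2. In all remaining rounds, propose any completion of $S$.

For $D=1$ this is explore-then-commit greedy. For larger $D$, a coarser copy of the algorithm completes the lists played during exploration.

**Theorem 3.1.** *For all $k\le n$ and $T$, there are $D$ and budgets, depending only on $n,k,T$, such that Algorithm 1 satisfies*
$$\mathbb E[R_{\rm gr}]\le800\,k\sqrt T\ \Psi_k\Big(nk,\frac{\sqrt T}k\Big)\le800\,k^2n^{1-2^{-k}}\sqrt T$$
*for every $f\in\mathcal F$ and every noise model of Section 1.1. It uses $O(nk)$ time per round.*

**Proof Sketch.** Suppose a copy with budget $m$ has regret $c\sqrt m$. Over $k$ phases, its parent pays about $nkc\sqrt m$ for such copies and $kT/\sqrt m$ for its commitments. Optimizing $m$ gives $\sqrt{nk^2c}\,\sqrt T$. So although the number of copies multiplies by $nk$ at each depth, the coefficient follows the map $c\mapsto\sqrt{nk^2c}$, whose fixed point is $nk^2$. The proof is in Appendix B. $\square$

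The proof does not use submodularity. It applies to any $[0,1]$-valued function on a tree whose leaves have depth $k$ and whose nodes have at most $n$ children. This includes greedy over a matroid.

**Corollary 3.2.**

*(a) For fixed $k$, $n\ge9k$ and $T\ge9k^6$, we have $R^*=\Theta_k\big(\sqrt T\,\Psi_k(n,\sqrt T)\big)$.*

*(b) Let $K=\lceil\log_2\log_2(nk)\rceil$. If $n\ge9k^3$ and $T\ge9k^6(nk)^{2K}$, then $R^*=\tilde\Theta\big(k^2n^{1-2^{-k}}\sqrt T\big)$.*

*(c) For fixed $k$, $n\ge9k$ and $T\ge(3n)^{4k}$, the minimax regret in the click model is $\Theta_k\big(n^{1-2^{-k}}\sqrt T\big)$.*

*Proof.* Parts (a) and (c) follow from the theorems and (2). For (b), put $\beta=nk$ and $x=\sqrt T/k^3\ge\beta^K$. The terms of $\Psi_k(\beta,x)$ with $d\le K$ are at least $\beta$. For $d>K$ we have $(d-K)/(2^d-1)\le2^{-K}$, so the $d$-th term is at least $\beta^{1-2^{-K}}\ge\beta/2$. Hence $\Psi_k(\beta,x)\ge\frac12\beta^{1-2^{-k}}$. Now apply Theorems 2.2 and 3.1, using $k^{2^{-k}}\le2$. $\square$

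In part (a), the $d$-th term is the smallest for $T_{d-1}\le T\le T_d$, where $T_d=n^{2d-2+2^{1-d}}$. The transitions thus occur at $n,n^{5/2},n^{17/4},\dots$, and the square-root regime begins at $T_k$.

## 4 CONCLUSION

With prefix feedback, a learner can match robust greedy on every instance at a square-root rate with a polynomial coefficient. The path dependence of greedy makes this coefficient nearly linear in $n$.

Apart from logarithms, two gaps remain. The sharp dependence on $k$ is proved only for $n\ge9k^3$. Also, before the square-root regime, the $d$-th terms of our upper and lower bounds differ by a factor $k^{2/(2^d-1)}$.

## A Lower bound proofs

We draw the instance at random, so we may assume that the learner is deterministic. Except in A.3, instances have the form
$$f(S)=\phi(|S|)+g(S),\qquad |g|\le\Lambda:=\frac1{12k^2},$$
where $\phi$ is given in Lemma C.2 and $g$ vanishes on $\emptyset$ and on sets of size above $k$.

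Given parameters $K,\beta,x$, we take $W$, $\delta_d$ and $D$ from Lemma C.1(a) and set $m_d=\lceil\delta_d^{-2}\rceil$. Then $T=m_0\ge\dots\ge m_D$, and
$$\beta^{d-1}m_{d-1}\delta_d\ge W\quad(1\le d\le D),\qquad\beta^Dm_D\delta_D\ge W.\tag{3}$$

### A.1 Proof of Theorem 2.1

Let $b=\lfloor n/k\rfloor\ge9$. Use $K=k$, $\beta=(b-1)/8\ge1$ and $x=4\Lambda\sqrt T/k\ge1$. Put $\gamma_d=\delta_d/(4\lambda)$ for $1\le d\le D$ and $\gamma_d=0$ for $d>D$. Here $\lambda=1$; a larger value is used in A.3. Since $\delta_d\le4\Lambda/k$, we have $\sum_d\gamma_d\le\Lambda$ and $m_d\lambda^2\gamma_d^2\le1/8$.

**The instance.** Fix disjoint sets $V_1,\dots,V_k$ of size $b$. A *node* is a set $v$ consisting of one item from each of $V_1,\dots,V_{|v|}$. The nodes form a tree under inclusion. Independently for each internal node $u$, mark a uniformly random child $u^*$. The root is unmarked. On nonempty sets of size at most $k$, define $g$ as follows.

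- For an internal node $v$, let $g(v)=\gamma_{|v|}\mathbf 1\{v\text{ is marked}\}$.
- For a leaf $v$, let $g(v)=-\sum_{d=1}^k\gamma_d\mathbf 1\{\text{the node of size $d$ inside $v$ is unmarked}\}$.
- For any other set, let $g=-\Lambda$.

The bracket in (1) equals
$$\max_{a}f(S^{(k-1)}+a)+\sum_{i<k}\Delta(S^{(i-1)},a_i).\tag{4}$$
If some $S^{(i)}$ with $i<k$ is not a node, the first such step has gap at least $\Lambda$, so (4) is at least $\phi(k)$. Otherwise each unmarked $S^{(i)}$ has gap $\gamma_i$, and (4) equals $\phi(k)$. Thus $B(f)=\phi(k)$, and round $t$ has regret $-g(S_t^{(k)})\ge0$.

A round *visits* $v$ if one of its prefixes is a node containing $v$. The nodes visited in a round form a path from the root. Let $N(v)$ be the number of rounds that visit $v$. A round that visits $u$ but not $u^*$ has regret at least $\gamma_{|u|+1}$.

**Lemma A.1.** *Let $|u|=d-1$ with $1\le d\le D$. Conditionally on all choices of marked children other than $u^*$,*
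$$\mathbb E[N(u^*)\wedge m_d]\le\frac1{2\beta}\,\mathbb E\sum_{v\text{ unmarked child of }u}N(v)\wedge m_d .$$

*Proof.* Fix distinct children $v,v'$ of $u$. Stop the history after the $m_d$-th round that visits one of them, or at time $T$. Let $Z$ and $Z'$ count the visits to $v$ and $v'$ until then. Let $P$ and $P'$ be the laws of the stopped history when $u^*=v$ and $u^*=v'$, with densities $p,p'$. Put $s=\mathbb E(Z+Z')+\mathbb E'(Z+Z')$.

The feedback laws differ only in rounds that visit $v$ or $v'$. In such a round at most two means differ, each by $\gamma_d$, so the divergence is at most $\lambda^2\gamma_d^2$. The chain rule gives
$$\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(P\|P')\le\lambda^2\gamma_d^2s .$$
Also $(Z-Z')^2\le m_d(Z+Z')$, so $\int(Z-Z')^2(\sqrt p+\sqrt{p'})^2\le2m_ds$. By Cauchy–Schwarz,
$$s-2(\mathbb EZ'+\mathbb E'Z)=\int(Z-Z')(p-p')\le s\sqrt{2m_d\lambda^2\gamma_d^2}\le\frac s2 .$$
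Therefore
$$\mathbb E[N(v)\wedge m_d]+\mathbb E'[N(v')\wedge m_d]\le s\le4\big(\mathbb E[N(v')\wedge m_d]+\mathbb E'[N(v)\wedge m_d]\big).$$
Sum over unordered pairs, divide by $b(b-1)$, and use $4/(b-1)=1/(2\beta)$. $\square$

Let $R$ be the expected regret, and define
$$X_d=\beta^{-d}\,\mathbb E\sum_{|v|=d,\ v\text{ unmarked}}\frac{N(v)\wedge m_d}{m_d},\qquad X_0=1 .$$
For $|u|=d-1$, the inequality $m_d\le m_{d-1}$ gives
$$\frac{N(u)\wedge m_{d-1}}{m_{d-1}}\le\frac{N(u)-N(u^*)}{m_{d-1}}+\frac{N(u^*)\wedge m_d}{m_d}.$$
Sum over unmarked $u$ and apply Lemma A.1 and (3):
$$X_{d-1}\le\frac R{\beta^{d-1}m_{d-1}\gamma_d}+\frac{X_d}2\le\frac{4\lambda R}W+\frac{X_d}2 .$$
Every visit to an unmarked node of size $D$ has regret at least $\gamma_D$, so (3) also gives $X_D\le4\lambda R/W$. Iterating yields
$$R\ge\frac W{8\lambda}.\tag{5}$$
Finally, $\beta\ge n/(10k)$ and $x=\sqrt T/(3k^3)$, so the theorem follows from (2). $\square$

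### A.2 Proof of Theorem 2.2

Let $K=\lceil\log_2\log_2(nk)\rceil$ and $j=\lceil\log_2(2T^2k^3)\rceil$, so that $jK=O(\log T\log\log n)$. By Theorem 2.1 and (2),
$$R^*\ge\frac1{80k^3}\,k\sqrt T\,\Psi_k(nk,\sqrt T/k^3).$$
This proves the theorem if $k\le3jK$. Assume from now on that $k>3jK$. Then $k\ge4$, so $j\ge30$ and $k>90$. Set
$$h=\Big\lfloor\frac{k-1}{3jK}\Big\rfloor,\quad q=\Big\lfloor\frac n{4hjK}\Big\rfloor,\quad s=\Big\lfloor\frac{hq}{32}\Big\rfloor-1,\quad\beta=\frac{hs}{16},\quad x=\frac{\sqrt T}{k^3}.$$
Since $hq\ge n/(8jK)\ge k^2$, we have
$$h\ge\frac k{6jK},\qquad s\ge\frac n{512\,jK},\qquad\beta\ge1.\tag{6}$$
Take the scales (3) for these $K,\beta,x$. They satisfy $\sum_{d=1}^Dh\delta_d\le Kh/k^3\le\Lambda$.

**Words.** Divide the first $3jhD<k$ positions into $D$ *blocks*, each made of $h$ *stages* of length $3j$. A stage consists of $j$ pairs (search position, tag position), followed by $j$ lock positions. We use the following disjoint families of items, which we also call letters.

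- For each block $d$ and each $l\le j$, there is a *pool* $A_{d,l}$, a copy of $[2h]\times[q]$. The *group* of its letter $(c,y)$ is $c$.
- Each tag position $p$ has its own tags $(p,c)$, for $c\in[2h]$.
- Each lock position has its own $32(h^2+1)$ lock letters.
- Each position has its own padding letter.

The pools use at most $n/2$ items, and the other families use at most $k^3\le n/2$.

A *word* is a sequence of at most $k$ letters that obeys these rules.

1. The $l$-th search position of a stage in block $d$ holds a letter of $A_{d,l}$ whose group the word has not yet used in that pool. The next position holds the tag of this group.
2. A lock position holds any of its lock letters.
3. As an exception, after completing a stage the word may *exit*. The rest of that block is then padding.
4. All positions after block $D$ are padding.

The letters of a word are distinct. We say that $w$ *extends* $v$ if $v$ is an initial segment of $w$, allowing $v=w$.

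**Lemma A.2.** *Let $v,w$ be words such that every letter of $v$ occurs in $w$. Then they agree at every position of $v$, except possibly the last one if it holds a search letter. If $|w|\le|v|+1$, then $w$ extends $v$.*

*Proof.* A letter outside the pools determines its position. Suppose $v$ has a search letter $(c,y)$ at a position $p<|v|$. Then $v$ contains the tag $(p+1,c)$, and so does $w$. Hence position $p$ of $w$ holds a letter of the same pool and group. Since $w$ has only one such letter, it is $(c,y)$.

If $v$ ends in a search letter $a$ at position $p$, then $a$ is not among the first $p-1$ letters of $w$, and $p+1$ is not a search position. This proves the last claim. $\square$

In particular a word is determined by its set of letters, and we identify the two.

**Gadgets.** Consider a word that ends just before the search part or the lock part of a stage and has not exited that stage's block. It is the *root* of a *gadget* $G$, called a *search* or a *lock* respectively.

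The gadget has $j$ choice positions, namely its search positions or its lock positions. Its *nodes* of level $l$ are the extensions of the root that enter the gadget and end at its $l$-th choice position. Together with the root they form a tree of depth $j$. For a gadget in block $d$, set
$$(\gamma_G,s_G)=\begin{cases}(\delta_d,\ s)&\text{for a search},\\(h\delta_d,\ h^2)&\text{for a lock},\end{cases}\qquad m_G=\lceil\gamma_G^{-2}\rceil .$$
Every non-leaf of the gadget's tree has at least $32(s_G+1)$ children.

Independently for each gadget, choose a uniformly random node of level $j$ as its *key*. Mark the $j$ nodes that the key extends. A word *passes* $G$ if it extends the key, and *fails* $G$ if it extends an unmarked node of $G$.

A word is *legal* if, whenever it continues after a lock within the same block, it exits exactly when it failed that lock. The nodes of a gadget are either all legal or all illegal, regardless of its own key. In the first case we call the gadget legal.

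**The instance.** For a legal word $w$ of length $k$, let $\ell_d(w)=h\delta_d$ if $w$ fails a lock in block $d$. Otherwise let $\ell_d(w)$ be $\delta_d$ times the number of searches it fails in block $d$. On sets of size at most $k$, define
$$g(S)=\begin{cases}\gamma_G&S\text{ is a marked node of a legal gadget }G,\\0&S\text{ is any other legal word of length less than }k,\\-\sum_d\ell_d(S)&S\text{ is a legal word of length }k,\\-\Lambda&\text{otherwise.}\end{cases}$$

We check that $B(f)=\phi(k)$. Every legal word of length less than $k$ has a legal one-letter extension. So if some $S^{(i)}$ with $i<k$ is not a legal word, the first such step has gap at least $\Lambda$. Otherwise, by Lemma A.2, these words extend one another. Each failed gadget $G$ then contributes a gap $\gamma_G$ at its first unmarked node, and these gaps sum to at least $\sum_d\ell_d$ of the padded word.

In both cases (4) is at least $\phi(k)$. No $k$-set has a larger value than $\phi(k)$, so $B(f)=\phi(k)$. Round $t$ again has regret $-g(S_t^{(k)})\ge0$.

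**Visits.** A round *visits* a word $v$ if one of $S_t^{(0)},\dots,S_t^{(k)}$ is a word extending $v$. Its *trail* is the longest word among these sets. Neither definition involves the keys. We use three facts, the first two of which follow from Lemma A.2.

- **(V1)** If $v$ is visited, then either the trail extends $v$, or $v$ ends in a search letter that occurs in the trail and the trail extends the rest of $v$.
- **(V2)** A round visits at most two words of any length $i$: the initial segment of its trail, and $S_t^{(i)}$.
- **(V3)** A round has regret $\Lambda$ unless its trail is legal and has length $k$. In that case we call the round *legal*.

A gadget $G$ is *opened* in the first round that visits its key. A node of an opened gadget is *heavy* if at least $m_G$ earlier rounds visit it. The gadget is *lucky* if it is opened and neither its root nor any marked node has more than $s_G$ heavy children. Thus an opened gadget that is not lucky has $s_G$ heavy unmarked siblings.

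**Lemma A.3.** *With probability at least $1/2$, no legal gadget is lucky.*

*Proof.* Fix a gadget $G$ and all other keys, such that $G$ is legal. Condition on the history before the first round that visits its root. This history carries no information about the key $\theta$ of $G$, so $\theta$ is still uniform. Write $\theta_0$ for the root and $\theta_1,\dots,\theta_j=\theta$ for the marked nodes.

Fix $t\le T$ and $i\le k$. Let $\mathcal E$ be the event that $G$ is lucky, that it is opened in round $t$, and that $S_t^{(i)}$ extends $\theta$. This event is determined by $\theta$ and the observations before round $t$. We show that its probability is at most $2^{-j}$.

Let $g^0$ be defined like $g$, but with no node of $G$ marked. On any set that is not a word extending $\theta$, the function $g$ equals $g^0$ plus a bonus $\gamma_G$ at the marked nodes. Call a node of $G$ *listed* from the end of the round in which it receives its $m_G$-th visit. Consider two experiments on the rounds before $t$, both with uniform $\theta$.

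- Under $P$, the perturbation is $g^0$ plus the bonus at all marked nodes.
- Under $Q$, it is $g^0$ plus the bonus only at marked nodes that are already listed.

On $\mathcal E$ the key is not visited before round $t$, so the true probability of $\mathcal E$ is $P(\mathcal E)$.

Under $Q$, the likelihood ratio is $L=dP/dQ=\exp\sum(\mu\xi-\mu^2/2)$. The sum runs over observed coordinates, the $\xi$ are standard normal, and the shifts $\mu\in\{0,\gamma_G\}$ are predictable. At most $jm_G$ shifts are nonzero, so $\sum\mu^2\le2j$. Since $\exp\sum(2\mu\xi-2\mu^2)$ has mean one, $\mathbb E_QL^2\le e^{2j}$. By Cauchy–Schwarz,
$$P(\mathcal E)\le e^j\sqrt{Q(\mathcal E)}.$$

To bound $Q(\mathcal E)$, fix the noise. At the start of round $t$, also list every node of $G$ that $S_t^{(i)}$ extends. Rank siblings by the time they are listed, breaking ties in a fixed order. On $\mathcal E$, every $\theta_l$ is listed and has a rank $r_l\le s_G+1$.

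We claim that these ranks determine the key. Suppose two keys $\theta,\theta'$ both lead to $\mathcal E$ with the same ranks, and first differ at level $l$. No node is listed strictly before its ancestors among the nodes of $G$. So the two runs coincide up to and including the first moment at which $\theta_l$ or $\theta'_l$ is listed. Say $\theta_l$ is listed at that moment. It then has rank $r_l$ in both runs. But in the second run this rank belongs to its sibling $\theta'_l$, a contradiction.

Hence at most $(s_G+1)^j$ keys lead to $\mathcal E$. This gives $Q(\mathcal E)\le32^{-j}$ and $P(\mathcal E)\le(e/\sqrt{32})^j\le2^{-j}$.

Summing over $(t,i)$, the probability that $G$ is legal and lucky is at most $Tk2^{-j}$ times the probability that its root is visited. Any run visits at most $Tk^2$ roots. Summing over $G$ gives at most $T^2k^32^{-j}\le1/2$. $\square$

The rest of the argument is deterministic. Call a word $u$ of length $3jh(d-1)$ *solved* if some legal round has a trail $\pi$ that extends $u$ and satisfies $\ell_d(\pi)<h\delta_d/2$. Call a collection of rounds *$d$-spread* if no word of length $3jhd$ is extended by the trails of more than $m_d$ of its legal rounds.

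**Lemma A.4.** *Suppose no legal gadget is lucky, and let $u$ be a solved word of length $3jh(d-1)$. Then there is a $d$-spread collection of at least $2\beta m_d$ rounds whose trails extend $u$ and which each have regret at least $h\delta_d$.*

*Proof.* The trail $\pi$ passes all locks and more than $h/2$ searches of block $d$. For each search $G$ that it passes, we construct a $d$-spread collection $C_G$ of at least $sm_d/4$ rounds. Each round in $C_G$ will have regret at least $h\delta_d$, and its trail will extend the root of $G$ without passing $G$.

This suffices. If $G'$ follows $G$ on $\pi$, then every word extending the root of $G'$ passes $G$. So $C_G$ and $C_{G'}$ are disjoint, and their legal trails differ within block $d$. The union of the collections is therefore $d$-spread and has at least $hsm_d/8=2\beta m_d$ rounds.

Fix $G$. It is opened and not lucky, so it has $s$ heavy unmarked siblings $v_1,\dots,v_s$. These end in distinct letters $a_1,\dots,a_s$ of one pool $A$. Let $\mathcal L$ be the set of legal locks in block $d$ that are ever opened and whose roots fail $G$.

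*Case 1: $|\mathcal L|\le s/2$.* Call a letter *old* if it is the last letter from $A$ in the root of some lock in $\mathcal L$. At least $s/2$ of the $a_i$ are not old. For each of these, select $m_d$ rounds that visit $v_i$ before $G$ is opened, and let $C_G$ be the union. By (V2), $|C_G|\ge sm_d/4$. By (V1), each trail extends the root of $G$. None passes $G$, since $G$ is not yet opened.

Consider a legal round selected for $v_i$, with trail $w$. By (V1), $w$ contains $a_i$ in the stage of $G$ or in a later stage of block $d$. In particular $w$ enters $G$, and so fails it. If $w$ passed the lock of the stage containing $a_i$, that lock would belong to $\mathcal L$ and $a_i$ would be old. So $w$ fails that lock.

It follows that $\ell_d(w)=h\delta_d$ and that $a_i$ is the last letter from $A$ in $w$. The first $3jhd$ letters of $w$ therefore determine $i$, so $C_G$ is $d$-spread. Rounds that are not legal have regret $\Lambda\ge h\delta_d$.

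*Case 2: $|\mathcal L|>s/2$.* Each lock in $\mathcal L$ has $h^2$ heavy unmarked siblings. For each of them select $m'=\lceil(h\delta_d)^{-2}\rceil$ rounds that visit it, and let $C_G$ be the union. By (V1), each trail extends the corresponding node. So it fails both $G$ and a lock of block $d$, and the round has regret at least $h\delta_d$.

No selected node extends another, because a legal word cannot fail a lock and then enter another lock of the same block. Hence distinct nodes give disjoint sets of rounds, with trails that differ within block $d$. Since $m'\le m_d\le h^2m'$, the collection is $d$-spread and has at least $sm_d/2$ rounds. $\square$

**Completing the proof.** Suppose that no legal gadget is lucky and that $R_{\rm gr}<hW/4$. We construct $d$-spread collections $C_d$ with $|C_d|\ge\beta^dm_d$, starting with the collection $C_0$ of all $T$ rounds.

Given $C_{d-1}$, inequality (3) shows that $|C_{d-1}|\ge W/\delta_d$. Fewer than $W/(2\delta_d)$ rounds have regret at least $h\delta_d/2$. So at least half of the rounds in $C_{d-1}$ are legal and have $\ell_d<h\delta_d/2$. Because $C_{d-1}$ is $(d-1)$-spread, at least $\beta^{d-1}/2$ words of length $3jh(d-1)$ are solved.

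Let $C_d$ be the union of the collections that Lemma A.4 gives for these words. Trails from different collections extend different words, so $C_d$ is $d$-spread and $|C_d|\ge\beta^dm_d$.

Every round in $C_D$ has regret at least $h\delta_D$. By (3), $R_{\rm gr}\ge h\delta_D\beta^Dm_D\ge hW$, a contradiction. With Lemma A.3 we conclude that
$$R^*\ge\frac{hW}8=\frac h8\sqrt T\,\Psi_K(\beta,x).$$
Since $\beta\le nk$, we have $\beta^{2^{-K}}\le2$. Together with $K\le k$, this gives $\Psi_K(\beta,x)\ge\frac12\Psi_k(\beta,x)$. By (6), $h=\Omega(k/(jK))$ and $\beta=\Omega(nk/(jK)^2)$. Applying (2) proves the theorem. $\square$

### A.3 Proof of Theorem 2.3

Use the function $g$ of A.1 with $\Lambda=\frac12(3n)^{-k}$ and $\lambda=2^{k/2+2}$. For $1\le|A|\le k$, let
$$c_A=-\sum_{S\subseteq A}(-1)^{|A\setminus S|}2^{|S|}g(S).$$
There are at most $n^k$ such sets, and $|c_A|\le3^k\Lambda$. Therefore
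$$\mathbb P(U)=2^{-n}\Big(1+\sum_Ac_A(-1)^{|A\cap U|}\Big)$$
is a probability distribution with $\mathbb P(U)\ge2^{-n-1}$. For $|S|\le k$, Möbius inversion gives
$$\mathbb P(U\cap S=\emptyset)=2^{-|S|}\Big(1+\sum_{\emptyset\ne A\subseteq S}c_A\Big)=2^{-|S|}-g(S).$$
So $f(S)=\phi(|S|)+g(S)$ on these sets, now with $\phi(i)=1-2^{-i}$.

Each of the $k+1$ click outcomes has probability at least $2^{-k-1}$. If at most two prefix means change, each by $\gamma$, then the squared changes in the outcome probabilities sum to at most $8\gamma^2$. Thus one round has $\mathrm{KL}\le\chi^2\le2^{k+4}\gamma^2=\lambda^2\gamma^2$.

This is the only property of the feedback used in A.1, so (5) holds. Finally, $x=4\Lambda\sqrt T/k\ge n^k\ge\beta^k$, which gives $W=\beta^{1-2^{-k}}\sqrt T$. $\square$

### A.4 Proof of Proposition 2.4

Draw a uniformly random list, and let $O$ be its set. In the first $T/2$ rounds, let $g=-\Lambda$ on all $k$-sets other than $O$. In the last $T/2$ rounds, let $g=\Lambda$ on the nonempty proper prefixes of the list. All other values of $g$ are zero.

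Under $\bar f$, the first departure from the hidden list has gap $\Lambda/2$, and every $k$-set has value at least $\phi(k)-\Lambda/2$. Hence $B(\bar f)=\phi(k)$, and no round earns more than this.

In the first half, the feedback is constant until the learner plays $O$. This happens with probability at most $T/(2\binom nk)\le1/2$. Otherwise the learner loses $\Lambda T/2$, so its expected regret is at least $\Lambda T/4$. $\square$

## B Proof of Theorem 3.1

If $T<k^2$, then $\Psi_k(nk,\sqrt T/k)\ge\sqrt T/k$, so the bound exceeds $T$ and there is nothing to prove. Otherwise apply Lemma C.1(b) with $K=k$, $\beta=4nk$ and $x=\sqrt T/k$. Set $m_d=\lceil\delta_d^{-2}\rceil\le2\delta_d^{-2}$.

We use the following guarantee for MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1). On at most $n$ arms with 1-sub-Gaussian rewards and means in $[0,1]$, its expected regret over $N$ rounds is at most $39\sqrt{nN}+n$. For $N=nm$ this is at most $40n\sqrt m$. The arm selected in a uniformly random round then has expected gap at most $40/\sqrt m$.

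For a copy started at $S$, define the *cost* of a list as
$$\min\Big\{1,\ \sum_{i>|S|}\Delta(S^{(i-1)},a_i)\Big\}.$$
Let $r_d$ be the largest expected total cost of $\mathrm{Nest}(S,d)$ over $m_d$ rounds, among all $S$ with $|S|\ge d$. By (1) and $B(f)\le1$, we have $\mathbb E[R_{\rm gr}]\le r_0$. Also $r_D\le m_D$, and $r_D=0$ if $D=k$.

Whenever a copy is called, the law of its feedback given the whole past depends only on the list it proposes. It therefore behaves as it would in isolation, except that it may be stopped early. Costs are nonnegative, so stopping early cannot increase them. Likewise, each MOSS faces an ordinary stochastic bandit with means $f(S+a)$, whatever completions are used.

Consider a copy of depth $d-1$, where $1\le d\le D$. Its cost in a round is at most the sum of the gaps of its committed items, the gap of the arm being explored, and the cost of the copy being called. Each of its at most $k$ phases contributes the following in expectation.

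- The explored arms contribute at most $40n\sqrt{m_d}$.
- The committed item is used in at most $m_{d-1}$ rounds and contributes at most $40m_{d-1}/\sqrt{m_d}$.
- If arm $a$ is selected $N_a$ times, the phase starts $\sum_a\lceil N_a/m_d\rceil\le2n$ copies. They contribute at most $2nr_d$.

Hence
$$r_{d-1}\le2nk\,r_d+40k\Big(n\sqrt{m_d}+\frac{m_{d-1}}{\sqrt{m_d}}\Big).$$
Using $\delta_d^2\ge4n\delta_{d-1}^2$ and the recursion (7) below,
$$n\sqrt{m_d}+\frac{m_{d-1}}{\sqrt{m_d}}\le\Big(\frac{\sqrt2}4+2\Big)\frac{\delta_d}{\delta_{d-1}^2}\le\frac{2.4\,W}{\beta^{d-1}}.$$
Since $2nk=\beta/2$, unrolling gives
$$r_0\le96kW\sum_{d\ge1}2^{1-d}+\beta^Dr_D=192kW+\beta^Dr_D .$$
If $D=k$, the last term vanishes. Otherwise $\delta_{D+1}=1/k$, and that term is at most $2\beta^D/\delta_D^2=2W/\delta_{D+1}=2kW$. So $r_0\le200k\sqrt T\,\Psi_k(4nk,\sqrt T/k)$, and (2) gives the stated bound.

In each round at most $D\le k$ instances of MOSS act, and each takes $O(n)$ time. $\square$

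## C Auxiliary Lemmas

**Lemma C.1.** *Let $K\ge1$ be an integer, let $\beta,x\ge1$, and put $W=\sqrt T\,\Psi_K(\beta,x)$. Define $\delta_0=T^{-1/2}$, and define $\delta_d$ for $d\ge1$ by*
$$\beta^{d-1}\delta_d/\delta_{d-1}^2=W.\tag{7}$$
*Then $\delta_d\le x/\sqrt T$ for $0\le d\le K$, and the following hold.*

*(a) For some $1\le D\le K$, we have $\delta_0\le\dots\le\delta_D$ and $\delta_{D+1}\le\delta_D$.*

*(b) For some $0\le D\le K$, we have $\delta_d^2\ge\beta\delta_{d-1}^2$ for all $1\le d\le D$, and either $D=K$ or $\delta_{D+1}=x/\sqrt T$.*

*Proof.* Let $\rho=\Psi_K(\beta,x)/\beta$, so that $1/\beta\le\rho\le\beta^{-2^{-K}}\le1$. By induction, $\delta_d=\rho^{2^d-1}\beta^d/\sqrt T$. The definition of $\Psi_K$ then gives $\delta_d\le x/\sqrt T$ for $d\le K$.

The ratios $z_d=\delta_{d+1}/\delta_d=\beta\rho^{2^d}$ are nonincreasing, with $z_0\ge1\ge z_K$. For (a), take the least $D\ge1$ with $z_D\le1$.

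For (b), note that $\delta_d^2/\delta_{d-1}^2=\beta z_d$, so the required inequalities follow from $z_D\ge1$. If $\rho=\beta^{-2^{-K}}$, take $D=K$, for which $z_D=1$. Otherwise the minimum in $\Psi_K$ is attained at some index $D+1\le K$. Then $\delta_{D+1}=x/\sqrt T\ge\delta_D$, so $z_D\ge1$. $\square$

**Lemma C.2.** *Let $n>k$, $\Lambda=1/(12k^2)$ and $\phi(m)=4\Lambda\sum_{i=0}^{m-1}(k+1-i)_+$. Suppose $|g|\le\Lambda$ and $g$ vanishes on $\emptyset$ and on sets of size above $k$. Then $f(S)=\phi(|S|)+g(S)$ belongs to $\mathcal F$.*

*Proof.* If $|S|\le k$, then $f(S+a)-f(S)\ge4\Lambda-2\Lambda>0$, and
$$f(S+a+a')-f(S+a)-f(S+a')+f(S)\le-4\Lambda+4\Lambda=0 .$$
If $|S|>k$, both differences are zero. So $f$ is monotone and submodular. Finally, $f(\emptyset)=0$ and $f([n])=2\Lambda(k+1)(k+2)\le1$. $\square$
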